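# A short convergence proof for a derivative-free HS type method for symmetric nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou and Chen introduced a derivative-free Hestenes-Stiefel (HS) type method for equations $F(x)=0$ with a symmetric Jacobian and analysed it when the Jacobian is Lipschitz continuous. We give a short, self-contained proof of their global convergence theorem for any continuously differentiable $F$ with a symmetric Jacobian: if the relevant level set is bounded, then the gradient of $\frac12\|F\|^2$ tends to zero along the whole sequence of iterates. The same argument gives their R-linear rate when the iterates converge to a point with a nonsingular Jacobian. The only analytic tool is the first-order expansion of $F$. Two scalar examples show that their residual estimate must be read for large iteration indices, and that the global convergence they state without proof for a norm descent variant can fail.

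**Keywords.** HS method, symmetric nonlinear equations, global convergence, linear convergence.

**AMS subject classification.** 65H10, 65K05, 90C30.

## 1 Introduction

Conjugate gradient methods store only a few vectors, which makes them attractive for large systems of equations. This paper concerns the system

$$F(x)=0, \tag{1.1}$$

where, throughout, $F:R^n\to R^n$ is continuously differentiable and its Jacobian $J(x)$ is symmetric for every $x$. The merit function $f(x)=\frac12\|F(x)\|^2$ then has gradient $\nabla f(x)=J(x)F(x)$.

Li and Fukushima [4] approximated this gradient by a difference quotient of $F$ and used a line search that permits summable increases of the residual. Zhou and Chen [6] combined these devices with the three-term HS direction of Zhang, Zhou and Li [5]. Their main result [6, Theorem 3.1] is that $\nabla f(x_k)\to0$ if a level set of $f$ is bounded and $J$ is Lipschitz continuous near it. They also obtain an R-linear rate when the iterates converge to a point near which $J$ is nonsingular and Lipschitz continuous [6, Theorem 3.2]. Their proof, the only one we know for this method, passes through five lemmas. It uses the convergence of $\{f(x_k)\}$, a quadratic upper bound for $f$, a Lipschitz estimate of the gradient error, and an explicit lower bound for the stepsize containing that error.

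We prove global convergence and the linear rate without these four ingredients and without Lipschitz continuity of $J$. Both results follow from one fact: along bounded iterates, if the decrease demanded by the line search is small relative to $f(x_k)$, then $\nabla f(x_k)$ is small relative to $F(x_k)$.

The proof of this fact expands the last rejected trial step to first order. That idea is classical for the Armijo rule [1, Proposition 1.2.1]. The closest use we know for equations is by Birgin and Martínez [2, Lemmas 3.1 and 3.2], who extend the analysis in [3] and apply it to residual methods when $\|F(x_k)\|$ stays away from zero. Here every error is measured relative to $\|F(x_k)\|$, so the expansion remains useful as the residual vanishes and also yields the rate. The level set bound comes from [4] and the bound on the direction from [6]. Both are proved again below, and no cited result is used in the proofs.

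Section 2 recalls the method. Section 3 proves global and linear convergence. Section 4 discusses the norm descent variant in [6].

## 2 Motivation and the algorithm

Write $F_k=F(x_k)$, $J_k=J(x_k)$ and $f_k=f(x_k)$. Fix positive numbers $\epsilon_k$ with $\sum_{k\ge0}\epsilon_k\le\epsilon<\infty$. The method of [6] replaces $\nabla f(x_k)=J_kF_k$ by

$$g_k=\frac{F(x_k+\epsilon_kF_k)-F_k}{\epsilon_k}. \tag{2.1}$$

For a constant $\mu>0$, put

$$s_k=x_{k+1}-x_k,\qquad \delta_k=F_{k+1}-F_k,\qquad y_k=F(x_k+\delta_k)-F_k,$$

$$\gamma_k=y_k+\Big(\max\Big\{0,-\frac{y_k^Ts_k}{\|s_k\|^2}\Big\}+\mu\Big)s_k .$$

The search directions are $d_0=-g_0$ and

$$d_k=-g_k+\frac{(g_k^T\gamma_{k-1})\,d_{k-1}-(g_k^Td_{k-1})\,\gamma_{k-1}}{d_{k-1}^T\gamma_{k-1}},\qquad k\ge1. \tag{2.2}$$

This formula is undefined if $s_{k-1}=0$. To cover that case too, we then take $d_k=-g_k$.

**Algorithm 2.1** (Zhou and Chen [6])

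**Step 1.** Take $x_0\in R^n$, $\mu>0$ and $\sigma,r\in(0,1)$, and put $k=0$.

**Step 2.** Stop if $F_k=0$. Otherwise form $g_k$ and $d_k$ as above.

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{1,r,r^2,\dots\}$ such that

$$f(x_k+\alpha d_k)-f_k\le\sigma\alpha g_k^Td_k+\epsilon_kf_k. \tag{2.3}$$

**Step 4.** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 2.

Step 3 terminates by continuity, since (2.3) is strict at $\alpha=0$.

In the fraction in (2.2), we may replace $d_{k-1}$ by its positive multiple $s=s_{k-1}$. The regularizing term of $\gamma_{k-1}$ then cancels from the numerator, and with $y=y_{k-1}$ we get

$$d_k=-g_k+\frac{(g_k^Ty)\,s-(g_k^Ts)\,y}{\max\{s^Ty,0\}+\mu\|s\|^2}. \tag{2.4}$$

The numerator is orthogonal to $g_k$. Hence, for all $k$,

$$g_k^Td_k=-\|g_k\|^2. \tag{2.5}$$

## 3 Global and linear convergence properties

If Algorithm 2.1 stops, it has solved (1.1). We therefore let $\{x_k\}$ be an infinite sequence generated by it, so that $F_k\ne0$, and define

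$$q_k=\frac{\|g_k\|}{\|F_k\|}.$$

By (2.3) and (2.5),

$$f_{k+1}\le(1+\epsilon_k-2\sigma\alpha_kq_k^2)\,f_k. \tag{3.1}$$

Since $1+t\le e^t$, it follows that

$$f_k\le f_0\exp\Big(\epsilon-2\sigma\sum_{j<k}\alpha_jq_j^2\Big). \tag{3.2}$$

In particular, all iterates lie in the level set $\Omega=\{x\mid f(x)\le e^\epsilon f(x_0)\}$. Note also that $\{F_k\}$ and $\{J_k\}$ are bounded whenever $\{x_k\}$ is.

**Lemma 3.1.** *If $\{x_k\}$ is bounded, then there is a constant $C$ such that $\|d_k\|\le C\|F_k\|$ for all $k$.*

**Proof.** Take a closed ball containing all the points $x_k$, $x_k+\epsilon_kF_k$ and $x_k+\delta_k$, and let $M$ bound $\|J\|$ on it. Then $\|g_k\|\le M\|F_k\|$ and $\|y_k\|\le M\|\delta_k\|\le M^2\|s_k\|$. By (2.4), $\|d_k\|\le(1+2M^2/\mu)\|g_k\|$, so $C=M(1+2M^2/\mu)$ suffices. □

**Lemma 3.2.** *Let $\{x_k\}$ be bounded. Along any subsequence on which $\alpha_kq_k^2\to0$, we have $\|\nabla f(x_k)\|/\|F_k\|\to0$.*

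**Proof.** Since $J$ is uniformly continuous on bounded sets, any sequence $h_k\to0$ satisfies

$$F(x_k+h_k)-F_k=\int_0^1J(x_k+th_k)h_k\,dt=J_kh_k+o(\|h_k\|). \tag{3.3}$$

Taking $h_k=\epsilon_kF_k$ gives

$$g_k=J_kF_k+o(\|F_k\|). \tag{3.4}$$

As $J_kF_k=\nabla f(x_k)$, it is enough to show that $q_k\to0$ along the subsequence.

If this fails, pass to a further subsequence on which $q_k$ is bounded away from zero. On it $\alpha_k\to0$, so for large $k$ the trial stepsize $\lambda_k=\alpha_k/r$ was rejected. By Lemma 3.1, we may take $h_k=\lambda_kd_k$ in (3.3) and obtain

$$F(x_k+\lambda_kd_k)=F_k+\lambda_kJ_kd_k+o(\lambda_k\|F_k\|).$$

Take half the squared norm of each side. Using $d_k=O(\|F_k\|)$, $\lambda_k\to0$ and the symmetry of $J_k$, and then (3.4) and (2.5), we find

$$\begin{aligned} f(x_k+\lambda_kd_k)-f_k&=\lambda_k(J_kF_k)^Td_k+o(\lambda_k\|F_k\|^2)\\ &=-\lambda_k\|g_k\|^2+o(\lambda_k\|F_k\|^2).\end{aligned}$$

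Since $\lambda_k$ violates (2.3), the left side exceeds $-\sigma\lambda_k\|g_k\|^2$. Dividing by $\lambda_k\|F_k\|^2$ gives $(1-\sigma)q_k^2\le o(1)$, a contradiction. □

We can now prove the main theorem. It is [6, Theorem 3.1] with the Lipschitz hypothesis removed.

**Theorem 3.1.** *If $\Omega$ is bounded, then*

$$\lim_{k\to\infty}\|\nabla f(x_k)\|=0.$$

**Proof.** The iterates lie in $\Omega$, so $\{x_k\}$, $\{F_k\}$ and $\{J_k\}$ are bounded. If $\sum_k\alpha_kq_k^2=\infty$, then $F_k\to0$ by (3.2), and hence $\nabla f(x_k)=J_kF_k\to0$. Otherwise $\alpha_kq_k^2\to0$, and Lemma 3.2 gives $\nabla f(x_k)=o(\|F_k\|)\to0$. □

By continuity, every limit point $x^*$ then satisfies $J(x^*)F(x^*)=0$, and so solves (1.1) if $J(x^*)$ is nonsingular.

Lemma 3.2 also gives the rate of convergence.

**Theorem 3.2.** *Suppose that $x_k\to x^*$ and that $J(x^*)$ is nonsingular. Then $F(x^*)=0$, and there are constants $\rho\in(0,1)$ and $m>0$ such that*

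$$\|x_k-x^*\|\le m\rho^k\quad\text{for all }k, \tag{3.5}$$

$$\|F_{k+1}\|\le\rho\|F_k\|\quad\text{and}\quad\|F_k\|\le\rho^k\|F_0\|\quad\text{for all sufficiently large }k. \tag{3.6}$$

**Proof.** Since $J_k\to J(x^*)$, the ratio $\|J_kF_k\|/\|F_k\|$ is bounded away from zero for large $k$. Lemma 3.2 therefore gives $\liminf\alpha_kq_k^2>0$. By (3.1) and $\epsilon_k\to0$, we can choose $\rho$ with

$$\limsup_{k\to\infty}\frac{\|F_{k+1}\|}{\|F_k\|}<\rho<1.$$

Then $\|F_k\|=o(\rho^k)$, and both (3.6) and $F(x^*)=0$ follow. Finally, $\alpha_j\le1$ and Lemma 3.1 give

$$\|x_k-x^*\|\le\sum_{j\ge k}\|d_j\|\le C\sum_{j\ge k}\|F_j\|=O(\rho^k),$$

which is (3.5). □

**Remark 3.1.** In [6, Theorem 3.2], the bound $\|F_k\|\le\rho^k\|F_0\|$ is written without a range for $k$. It can hold for every $k$ only if $\|F_k\|<\|F_0\|$ for all $k\ge1$. In that case it follows from (3.6) by moving $\rho$ closer to $1$.

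This necessary condition can fail under the hypotheses of [6]. Take $n=1$, $F(x)=\sqrt2\,x$, $x_0=1$, $\sigma=1/5$, $r=1/4$ and $\epsilon_k=2^{-k}$. Then $d_k=-g_k=-2x_k$, and (2.3) reads $4\alpha(\alpha-4/5)\le2^{-k}$. Hence $\alpha_0=1$, while $\alpha_k=1/4$ and $x_k=-2^{1-k}$ for $k\ge1$. The iterates converge to the nonsingular zero $x^*=0$, but $|F_1|=|F_0|$. So the restriction to large $k$ in (3.6) cannot be dropped.

## 4 The norm descent case

Relation (3.4) depends on the difference parameter $\epsilon_k$ tending to zero. The variant [6, Algorithm 4.1] uses the trial stepsize as the difference parameter instead. It first forms $g_k=F(x_k+F_k)-F_k$ and the corresponding direction (2.2), and takes $x_{k+1}=x_k+d_k$ whenever

$$f(x_k+d_k)-f_k\le\sigma g_k^Td_k. \tag{4.1}$$

For this variant, [6, Theorem 4.1] states without proof that $\nabla f(x_k)\to0$ if $\Omega$ is bounded and $J$ is Lipschitz continuous near $\Omega$. That assertion does not hold in general.

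**Example 4.1.** Let $n=1$ and $F(x)=x^2+\frac34$. All level sets of $f$ are bounded and $J$ is Lipschitz continuous. In one dimension (2.2) reduces to $d_k=-g_k$. If $x_k=-\frac12-t$ with $0<t<1$, then $F_k=1+t+t^2$ and

$$d_k=-F_k(2x_k+F_k)=t-t^4\in(0,1),\qquad x_k+d_k=-\tfrac12-t^4.$$

Since $f'(x)=2xF(x)\le-1$ for $x\le-\frac12$, we have

$$f(x_k+d_k)-f_k\le-d_k\le-\sigma d_k^2,$$

so (4.1) holds for every $\sigma\in(0,1)$. Starting from $x_0=-1$, the variant therefore produces $x_k=-\frac12-2^{-4^k}$, and $f'(x_k)\to-1$.

## 5 Conclusions

For a continuously differentiable symmetric system, one first-order estimate, taken relative to the residual, proves both convergence properties of Algorithm 2.1. The gradient of the merit function tends to zero when $\Omega$ is bounded, and convergence to a point with a nonsingular Jacobian is R-linear. The HS formula enters only through (2.5) and Lemma 3.1, so the same proof applies to any direction with these two properties.

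## References

[1] D. P. Bertsekas, Nonlinear Programming, 2nd ed., Athena Scientific, Belmont, MA, 1999.

[2] E. G. Birgin and J. M. Martínez, Secant acceleration of sequential residual methods for solving large-scale nonlinear systems of equations, arXiv:2012.13251.

[3] W. La Cruz, J. M. Martínez and M. Raydan, Spectral residual method without gradient information for solving large-scale nonlinear systems of equations, Math. Comput., 75 (2006), pp. 1429-1448.

[4] D. Li and M. Fukushima, A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations, SIAM J. Numer. Anal., 37 (1999), pp. 152-172.

[5] L. Zhang, W. Zhou and D. Li, Some descent three-term conjugate gradient methods and their global convergence, Optim. Methods Softw., 22 (2007), pp. 697-711.

[6] W. Zhou and X. Chen, On the convergence of a derivative-free HS type method for symmetric nonlinear equations, Advanced Modeling and Optimization, 14 (2012), no. 3.
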